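# Sharp thresholds for approximating directed survivable networks with β-metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Survivable Network Design (SND) with node-connectivity requirements in complete directed graphs whose costs satisfy $c(xz)\le\beta[c(xy)+c(yz)]$, for a fixed $1/2\le\beta<1$. David and Nutov gave constant ratios for $\beta<1/\sqrt3$. We classify the problem for every $\beta$, and find two sharp transitions.

For $\beta<(\sqrt5-1)/2$ there is a constant ratio. For $(\sqrt5-1)/2\le\beta<1/\sqrt2$ we give a randomized $O(\log n)$-approximation for arbitrary requirements, and show that ratio $o(\log n)$ is NP-hard. For $\beta\ge1/\sqrt2$, even the rooted case is as hard to approximate as directed SND with arbitrary costs, up to a polynomial change in size.

We also locate the transitions for directed Subset $k$-Connected Subgraph, Steiner Forest and Steiner Tree. Finally, assuming P $\ne$ NP, directed $k$-Connected Subgraph admits a ratio tending to $1$ with $k$ exactly when $\beta<1/\sqrt2$.

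## 1 Introduction

### 1.1 Problems considered

Graphs are directed and have no loops or parallel edges, unless stated otherwise. We write $\kappa_H(u,v)$ for the largest number of internally disjoint $uv$-paths in $H$; the edge $uv$ counts as one path.

**Survivable Network Design (SND)**

*Instance:* A complete digraph $G=(V,E)$ on $n$ nodes, costs $c:E\to\mathbb Q_{\ge0}$, and integers $0\le r(u,v)\le n-1$ for all $u\ne v$.

*Objective:* Minimize $c(H)$ over subgraphs $H$ in which $\kappa_H(u,v)\ge r(u,v)$ for all $u\ne v$.

The largest requirement is denoted by $k$ and is part of the input. We also treat the following special cases.

- **Rooted SND:** all pairs with a positive requirement have the same first node, the root.
- **Subset $k$-CS:** the requirement is $k$ between the nodes of a terminal set $T$ with $|T|\ge2$, and $0$ elsewhere.
- **$k$-Connected Subgraph ($k$-CS):** Subset $k$-CS with $T=V$.
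- **Steiner Forest** and **Steiner Tree:** SND and Rooted SND, respectively, with $k=1$.

The costs are *β-metric* if $c(xz)\le\beta[c(xy)+c(yz)]$ for all distinct $x,y,z$. Throughout, $\beta\in[1/2,1)$ is fixed. At $\beta=1/2$ all edges cost the same and SND has ratio 2, while at $\beta=1$ it is as hard as Label Cover. We determine where the change occurs.

### 1.2 Previous work and our results

Chandran and Ram [3] proved that the ratio between the largest and smallest cost is bounded for $\beta<1/\sqrt3$, and can be arbitrarily large for $\beta\ge1/\sqrt3$. The directed algorithms of David and Nutov [6] rest on this bound. For $\beta\ge1/\sqrt3$ we know of no earlier guarantee for these problems beyond those for metric costs; see Table 1. For asymmetric TSP, the ratios of [3, 2] depend continuously on $\beta$ in all of $[1/2,1)$, so one might expect a constant ratio for SND as well.

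| Costs | Problem | Known result |
|---|---|---|
| general | Rooted SND | $2^{\log^{1-\varepsilon}n}$-hard [4] |
| general | $k$-CS | ratio $12$ [1] |
| metric | Steiner Forest | $2^{\log^{1-\varepsilon}n}$-hard [8] |
| metric | Steiner Tree | $\log^{2-\varepsilon}n$-hard [11] |
| metric | $k$-CS | ratio $2+k/n$ [13] |
| $\beta<1/\sqrt3$ | SND | ratio $\frac{4\beta^3}{1-3\beta^2}$ [6] |
| $\beta<1/\sqrt3$ | Rooted SND, Subset $k$-CS | ratio $\frac{2\beta^3}{1-3\beta^2}$ [6] |
| $\beta<1/\sqrt3$ | $k$-CS | ratio $1+O(1/k)$ [6] |

Table 1: Earlier results for directed graphs. The hardness results assume that NP has no quasi-polynomial time algorithms (randomized ones, for [11]).

Let $\beta_m$ be the root in $(1/2,1)$ of
$$f_m(\beta)=1-\beta^{\lfloor m/2\rfloor+1}-\beta^{\lceil m/2\rceil+1}.$$
These numbers increase to $1$, and
$$\beta_1=\tfrac{\sqrt5-1}{2}\approx0.618,\qquad \beta_2=\tfrac1{\sqrt2}\approx0.707,\qquad \beta_3\approx0.755 .$$

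| Problem | Constant ratio | $\Theta(\log n)$ | $2^{\log^{1-\varepsilon}n}$-hard |
|---|---|---|---|
| SND, Rooted SND | $[1/2,\beta_1)$ | $[\beta_1,\beta_2)$ | $[\beta_2,1)$ |
| Subset $k$-CS | $[1/2,\beta_2)$ | $[\beta_2,\beta_3)$ | $[\beta_3,1)$ |
| Steiner Forest | $[1/2,\beta_1)$ | $[\beta_1,\beta_3)$ | $[\beta_3,1)$ |
| Steiner Tree | $[1/2,\beta_1)$ | $[\beta_1,1)$ | – |

Table 2: The ranges of $\beta$ established here.

Our logarithmic ratios are achieved by randomized algorithms with expected polynomial running time. The other algorithms are deterministic.

Call a problem *SND-hard* if any nondecreasing ratio $\alpha(n)$ for it gives, for each fixed $\varepsilon>0$, ratio $(1+\varepsilon)\alpha(n^{O(1)})$ for directed SND with arbitrary costs. By [8], such a problem has no ratio $2^{\log^{1-\varepsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

**Theorem 1** *The following hold for directed SND and Rooted SND with β-metric costs.*

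(i) *For $\beta<\beta_1$ they admit ratio $\frac{(2+\varepsilon)\beta^2}{1-\beta-\beta^2}$, for every fixed $\varepsilon>0$.*

(ii) *For $\beta<\beta_2$ they admit ratio $O\big(\frac{\log n}{1-2\beta^2}\big)$. For $\beta\ge\beta_1$, ratio $o(\log n)$ is NP-hard.*

(iii) *For $\beta\ge\beta_2$ they are SND-hard.*

**Theorem 2** *The following hold for directed Subset $k$-CS with β-metric costs.*

(i) *For $\beta<\beta_2$ it admits ratio $\frac4{1-2\beta^2}$.*

(ii) *For $\beta<\beta_3$ it admits ratio $O(\log n)$. For $\beta\ge\beta_2$, ratio $o(\log n)$ is NP-hard.*

(iii) *For $\beta\ge\beta_3$ it is SND-hard.*

**Theorem 3** *Directed $k$-CS with β-metric costs admits ratio $1+\frac4{k(1-2\beta^2)}$ for $\beta<\beta_2$. There is an absolute constant $\varepsilon_0>0$ such that ratio $1+\varepsilon_0$ is NP-hard for every $\beta\ge\beta_2$ and every fixed $k\ge1$.*

The reduction for Theorem 1(iii) uses large requirements. With unit requirements the second transition moves.

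**Theorem 4** *With β-metric costs, directed Steiner Tree admits ratio $O(\log n)$ for every fixed $\beta<1$, and directed Steiner Forest does so for $\beta<\beta_3$. For both, ratio $o(\log n)$ is NP-hard when $\beta\ge\beta_1$. For $\beta\ge\beta_3$ and fixed $\varepsilon>0$, Steiner Forest has no ratio $2^{\log^{1-\varepsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

The main work is in parts (ii) and (iii) of Theorem 1. Part (i) follows quickly by combining [3] and [6]. The algorithm in (ii) loses no factor depending on $k$. It uses shared random thresholds, an idea that Dinitz and Krauthgamer [7] used for fault-tolerant 2-spanners. The closest predecessor of (iii) is the reduction of Cheriyan, Laekhanukit, Naves and Vetta [4] from Steiner Forest to Rooted SND with unrestricted costs. Lando and Nutov [15] use a node-doubling construction related to ours.

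The thresholds come from two complementary lemmas. Below $\beta_m$, no walk with $m$ edges is cheap. From $\beta_m$ on, a graph with $m+1$ layers can be made cheap. Let $M$ be the largest edge cost. Part (i) of the first lemma is due to Chandran and Ram [3].

**Lemma 5** *Let the costs be β-metric.*

(i) *If $\beta<\beta_1$, all edges but at most one cost at least $(1-\beta-\beta^2)M/\beta^2$.*

(ii) *If $m\ge2$ and $\beta<\beta_m$, every walk with $m$ edges costs at least $\min\{f_m(\beta),1-\beta\}\cdot M$.*

Given a partition of $V$ into layers $L_0,\dots,L_m$, an edge from $L_i$ to $L_j$ is *forward* if $i<j$.

**Lemma 6** *Let $\beta=\beta_m$ and $\Lambda>0$. Give each non-forward edge from $L_i$ to $L_j$ the cost $\Lambda\beta^{m-i+j}$. Give the forward edges any costs in $[0,\Lambda\beta^{m+1}]$ such that $c(xz)\le\beta[c(xy)+c(yz)]$ whenever $xy$ and $yz$ are both forward. Then the costs are β-metric.*

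### 1.3 Notation

We denote an optimal solution by $J$ and its cost by $\mathsf{opt}$, and assume $M>0$ and $k\ge1$. Let $r^{out}(v)=\max_u r(v,u)$ and $r^{in}(v)=\max_u r(u,v)$.

When $m\ge2$ with $\beta<\beta_m$ has been specified, put $\gamma=\min\{f_m(\beta),1-\beta\}/m$. An edge is *expensive* if it costs at least $\gamma M$, and *cheap* otherwise. By Lemma 5, every walk with $m$ edges contains an expensive edge. For $m=2$ we have $\gamma=(1-2\beta^2)/2$.

## 2 Proof of Lemmas 5 and 6

**Proof of Lemma 5:** Let $c(pq)=M$.

(i) Consider an edge $uv$ with $v\notin\{p,q\}$. Then $c(pv)\le\beta(M+c(uv))$; for $u=p$ this holds because $\beta\ge1/2$. Hence
$$M\le\beta[c(pv)+c(vq)]\le\beta^2M+\beta^2c(uv)+\beta M,$$
which is the required bound. The case $u\notin\{p,q\}$ is symmetric. The edge $pq$ also satisfies the bound, which leaves only $qp$.

(ii) Put $a(v)=c(pv)$ and $b(v)=c(vq)$, with $a(p)=b(q)=0$. Every edge $uv$ satisfies
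$$a(v)\le\beta a(u)+c(uv),\qquad b(u)\le c(uv)+\beta b(v).$$
Split the walk at a node $v$ into parts with $i=\lceil m/2\rceil$ and $j=\lfloor m/2\rfloor$ edges, of costs $C_1$ and $C_2$. Then $a(v)\le\beta^iM+C_1$ and $b(v)\le\beta^jM+C_2$.

If $v\in\{p,q\}$, one of $a(v),b(v)$ equals $M$, so $C_1+C_2\ge(1-\beta)M$. Otherwise $M\le\beta[a(v)+b(v)]$, so $C_1+C_2\ge f_m(\beta)M$. $\square$

**Proof of Lemma 6:** Assume $\Lambda=1$, and let $x\in L_i$, $y\in L_l$, $z\in L_j$.

Suppose $i<j$. If $xy$ and $yz$ are both forward, the inequality is assumed. Otherwise one of them costs at least $\beta^m$, while $c(xz)\le\beta^{m+1}$.

Suppose $i\ge j$. If $l>i$ then $c(xz)\le\beta c(yz)$, and if $l<j$ then $c(xz)\le\beta c(xy)$. If $j\le l\le i$, the inequality reads $1\le\beta^{l-j+1}+\beta^{i-l+1}$. The exponents are integers with sum at most $m+2$. By convexity and monotonicity, the right side is at least $1-f_m(\beta_m)=1$. $\square$

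Since β-metric costs remain so when $\beta$ increases, we prove each hardness result only at its threshold $\beta_m$. The costs in Lemma 6 may be irrational. However, if $c$ is β-metric, then so is every $c'$ with $c+\eta\le c'\le c+2\beta\eta$. As $\beta_m>1/2$, we can take $c'$ rational and $\eta$ exponentially small. We ignore this negligible perturbation below.

## 3 Proof of Theorem 1

### 3.1 Constant ratio

We use the construction of David and Nutov.

**Lemma 7 ([6])** *A feasible solution with at most $\sum_v(r^{out}(v)+r^{in}(v))$ edges can be found in polynomial time.*

**Proof:** Order $V$. Add edges from each $v$ to the first $r^{out}(v)$ nodes of $V-v$, and to $v$ from the first $r^{in}(v)$ nodes of $V-v$. Let $r(s,t)\ge1$. Each of the first $r(s,t)-1$ nodes $w$ of $V\setminus\{s,t\}$ gives a path $swt$. Either the edge $st$ is present, or the next node gives one more such path. $\square$

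Let $\mu=\max\{\sum_v r^{out}(v),\sum_v r^{in}(v)\}$ and $\delta=(1-\beta-\beta^2)/\beta^2$. Lemma 7 gives a solution of cost at most $2\mu M$. As $J$ has at least $\mu$ edges, Lemma 5(i) gives $\mathsf{opt}\ge(\mu-1)\delta M$.

If $\mu\ge1+2/\varepsilon$, the ratio is at most $(2+\varepsilon)/\delta$. Otherwise $J$ has at most $1+2\mu/\delta=O(1)$ edges, and we find an optimum by enumeration. This proves (i).

### 3.2 A rounding lemma

The following classical correspondence is used both here and in the proof of (iii). A path may consist of a single node.

**Lemma 8** *Let $D$ be a digraph on $U$, and let $A,B\subseteq U$ have equal size. Then $D$ has $|A|$ node-disjoint paths from $A$ to $B$ if and only if there is a bijection $g:U\setminus B\to U\setminus A$ such that, for every $u\in U\setminus B$, either $g(u)=u$ or $u\,g(u)$ is an edge.*

**Proof:** Given the paths, let $g$ be the successor map on them and the identity elsewhere. Given $g$, iterate it from each node of $A$ until $B$ is reached. Since $g$ is injective and its image misses $A$, these sequences neither repeat a node nor meet. $\square$

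Consider the linear program below, with variables $x\in[0,1]^E$ and $y\in[0,1]^V$. It pays $M$ for each node used as a relay, and asks only for the first and last edge of each path. The minima are linearized with auxiliary variables.
$$
\begin{aligned}
\tau=\min\quad & c\cdot x+M\,y(V)\\
\text{s.t.}\quad & x_{st}+\sum_{w\ne s,t}\min\{x_{sw},y_w\}\ge r(s,t) &&\text{for all } s\ne t,\\
& x_{st}+\sum_{w\ne s,t}\min\{x_{wt},y_w\}\ge r(s,t) &&\text{for all } s\ne t,\\
& y(V)\ge1 .
\end{aligned}
$$

**Lemma 9** *Suppose $n\ge24$ and $k\le2n/3$. For any costs in $[0,M]$, a feasible SND solution of cost $O(\log n)\cdot\tau$ can be found in expected polynomial time.*

**Proof:** Let $(x,y)$ be optimal, and put
$$\lambda=\lceil40\ln n\rceil,\qquad h=\min\{n,\lceil8y(V)\rceil\}.$$
Choose a set $K$ of $h$ nodes that includes all $w$ with $y_w\ge1/2$. We have $h\le9y(V)$ and
$$h-k-2\ge h/4. \tag{1}$$
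For $h=n$, inequality (1) follows from the hypotheses. Otherwise, the constraints give $k\le1+y(V)$, so $k+2\le4y(V)\le h/2$.

Build $H$ in three steps, with all random choices independent.

1. Add each edge $e$ with probability $\min\{1,\lambda x_e\}$.
2. For each $w\notin K$ and $u\in K$, draw $\theta_{wu}$ uniformly from $[0,1]$. If $\theta_{wu}\le\lambda y_w/h$, add $wu$ and $uw$. Also add every edge $e$ incident to $w$ for which $\theta_{wu}\le\lambda x_e/h$.
3. Add each edge with both ends in $K$ with probability $\min\{1,\lambda/h\}$.

The expected costs of the steps are at most $\lambda\,c\cdot x$, $2\lambda(c\cdot x+My(V))$ and $\lambda hM$. Their sum is at most $11\lambda\tau$.

Fix $s,t$ with $r(s,t)\ge1$, and let $K'=K\setminus\{s,t\}$. If $x_{st}\ge1/2$, Step 1 adds $st$, and we put $r'=r(s,t)-1$. Otherwise put $r'=r(s,t)$. It suffices to find $r'$ internally disjoint $st$-paths other than the edge $st$, and we may assume $r'\ge1$.

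*Reaching $K'$.* Call a path *short* if it is an edge $sw$ with $w\in K'$, or has the form $swu$ with $w\notin K\cup\{s,t\}$ and $u\in K'$. We claim that, with probability at least $1-n^{-5}$, Steps 1 and 2 create $r'$ short paths that pairwise share only $s$.

For $w\ne s,t$ let $z_w=\min\{x_{sw},y_w\}$, so that $\sum_w z_w\ge r'-1/2$. Let $C=\{w:z_w\ge1/2\}$ and $\rho=r'-|C|$. Each $w\in C$ lies in $K'$, and Step 1 surely adds $sw$. We may thus assume $\rho\ge1$.

If the paths do not exist, Menger's theorem gives a set $Z\subseteq V\setminus\{s,t\}$ with $|Z|<r'$ that meets all short paths created. Necessarily $C\subseteq Z$, so there are at most $n^{\rho-1}$ candidates for $Z$. Each satisfies
$$\sum_{w\notin Z\cup\{s,t\}}z_w\ \ge\ r'-\frac12-|C|-\frac{\rho-1}2\ =\ \frac\rho2 .$$
For a fixed $Z$, each of the following independent events creates a short path avoiding $Z$:

- Step 1 adds $sw$, where $w\in K'\setminus Z$.
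- $\theta_{wu}\le\lambda z_w/h$, where $w\notin K\cup Z\cup\{s,t\}$ and $u\in K'\setminus Z$.

By (1), $|K'\setminus Z|\ge h/4$. The probability that none of these events occurs is therefore at most $\exp(-\frac\lambda4\cdot\frac\rho2)\le n^{-5\rho}$. A union bound over $Z$ proves the claim. The symmetric claim holds for paths from $K'$ to $t$.

*Joining the two families.* Condition on an outcome of Steps 1 and 2 in which both families exist, and fix them. Whenever a path from $s$ and a path to $t$ have the same middle node $w\notin K$, take the path $swt$ and discard the two paths.

Let $A\subseteq K'$ be the set of last nodes of the remaining paths from $s$. Let $B\subseteq K'$ be the set of first nodes of the remaining paths to $t$. Then $|A|=|B|\le k$, and it remains to join $A$ to $B$ by $|A|$ disjoint paths inside $K'$. Put $\ell=|K'|-|A|$, so $\ell\ge h/4$ by (1).

If Step 3 fails to provide these paths, Lemma 8 and Hall's theorem give disjoint nonempty sets $P\subseteq K'\setminus B$ and $Q\subseteq K'\setminus A$, with $|P|+|Q|=\ell+1$, such that Step 3 adds no edge from $P$ to $Q$. If the smaller set has size $a$, there are at most $2\binom\ell a\binom\ell{a-1}\le n^{2a}$ choices of $(P,Q)$. The larger set has size at least $h/8$. The failure probability is thus at most
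$$\sum_{a\ge1}n^{2a}e^{-\lambda a/8}\le\sum_{a\ge1}n^{-3a}\le2n^{-3}.$$

Summing over all pairs, $H$ is infeasible with probability at most $n^2(2n^{-5}+2n^{-3})<0.1$. By Markov's inequality, with probability at least $0.4$ it is feasible and costs at most $22\lambda\tau$. Both conditions can be checked in polynomial time, and we repeat until they hold. $\square$

In applications of the lemma, instances with $n<24$ are solved by enumeration.

### 3.3 The logarithmic range

**The algorithm.** Let $\beta<\beta_2$ and $m=2$. We first satisfy the requirements larger than $2n/3$.

No node is both the head of a cheap edge and the tail of one. After reversing all edges and requirements if necessary, at most $n/2$ nodes are heads of cheap edges. Hence, if $r^{out}(s)>2n/3$, then $J$ has more than $n/6$ expensive edges leaving $s$. Buy all edges leaving all such nodes $s$, at total cost at most $6\,\mathsf{opt}/\gamma$.

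Also buy the $r^{in}(t)$ cheapest edges entering each node $t$, at total cost at most $\mathsf{opt}$. When $s$ has edges to all other nodes, $\kappa(s,t)$ equals the indegree of $t$. So all requirements larger than $2n/3$ are met.

Set these requirements to zero, and let $J'$ be an optimum of the remaining instance. There are two cases.

- If $J'$ has no expensive edge, it has no path with two edges. Then the edges $st$ with $r(s,t)>0$ form an optimal solution.
- Otherwise, let $W\ne\emptyset$ consist of the ends of the expensive edges of $J'$. Every internal node of a path in $J'$ belongs to $W$. Hence the incidence vectors of $J'$ and $W$ satisfy the linear program, and $\tau\le(1+2/\gamma)\,\mathsf{opt}$.

We take the solution of Lemma 9, or the set of direct edges if it is feasible and cheaper. The overall ratio is $O(\gamma^{-1}\log n)$.

**Hardness.** Set Cover is NP-hard to approximate within a constant times the logarithm of the instance size [16]. Apply Lemma 6 with $m=1$ and $\Lambda=1$. Layer $L_0$ consists of a root and the sets. Layer $L_1$ consists of the elements, each requiring one path from the root. An edge from a set to one of its elements costs $0$, and all other forward edges cost $\beta^2$.

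A cover with $j$ sets gives a solution of cost at most $j$. Conversely, take a solution $H$ and consider the heads of its positive-cost edges. Select each such head that is a set, and one covering set for each such head that is an element. This is a cover, because the path to any element has a positive-cost edge entering either the element or a set containing it. Its size is at most $c(H)/\beta^2$. This proves (ii), with hardness already for Steiner Tree.

### 3.4 SND-hardness

We pass through the following problem.

**Simultaneous Matching**

*Instance:* A bipartite graph with sides $Y,X$, edge set $F$ and edge costs $w$, and sets $X_1,\dots,X_q\subseteq X$, each of size $|Y|$.

*Objective:* Find a cheapest $F'\subseteq F$ that contains a perfect matching between $Y$ and $X_i$ for every $i$.

**Lemma 10** *Directed SND with arbitrary costs has a polynomial-time, cost-preserving reduction to Simultaneous Matching.*

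**Proof:** Replace each edge $e=uv$ by a path $u\,e'\,e''\,v$ whose middle edge carries the cost of $e$. For every original node $v$, add sources $v_1,\dots,v_k$ with the same out-neighbors as $v$, and sinks $v^1,\dots,v^k$ with the same in-neighbors as $v$. All edges other than the middle ones are free. Call this digraph $D$.

For a requirement $r(a,b)=\rho\ge1$, let $A=\{a_1,\dots,a_\rho\}$ and $B=\{b^1,\dots,b^\rho\}$. An edge set meets the requirement if and only if its middle edges, together with the free edges, contain $\rho$ disjoint paths from $A$ to $B$. Indeed, internally disjoint $ab$-paths lift to $D$. Conversely, disjoint paths in $D$ project to $ab$-walks with no common edge or internal node, and these shorten to paths.

Let $Y$ have a copy $v^+$ of every non-sink node of $D$, and let $X$ have a copy $v^-$ of every node. For each edge $uv$ of $D$, put $u^+v^-$ in $F$ at the same cost. Add all edges $v^+v^-$ at cost $0$.

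For the requirement above, let $U$ consist of $B$ and the non-sink nodes, and take $X_i=\{v^-:v\in U\setminus A\}$. The side $Y$ is a copy of $U\setminus B$, and paths from $A$ to $B$ cannot leave $U$. Lemma 8 now gives the equivalence. $\square$

Fix $\varepsilon>0$ and a feasible instance of Simultaneous Matching. At a loss of a factor $1+\varepsilon$, we may assume that its costs are polynomially bounded positive integers. To see this, suppose the optimum is nonzero, guess the largest cost $\omega$ that it uses, delete costlier edges, and replace $w(e)$ by $1+\lfloor|F|w(e)/(\varepsilon\omega)\rfloor$.

Let $\mathsf{opt}_0\ge1$ be the resulting optimum, and put
$$k=|Y|,\qquad \Delta=w(F),\qquad \Lambda=4\Delta,\qquad P=\lceil k\Lambda/\varepsilon\rceil .$$
Build a Rooted SND instance with three layers.

- $L_0$ consists of $Y$ and a root $s$.
- $L_1$ consists of $P$ copies $X^1,\dots,X^P$ of $X$.
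- $L_2$ has $2\Delta$ terminals of *type* $(i,j)$, for every $i\le q$ and $j\le P$. Each requires $k$ paths from $s$.

The forward costs are as follows.

- For $yx\in F$, the edge from $y$ to each copy of $x$ costs $w(yx)$. Other edges from $L_0$ to $L_1$ cost $\Delta$.
- An edge from the copy $X_i^j$ of $X_i$ to a terminal of type $(i,j)$ costs $0$. Other forward edges entering $L_2$ cost $1/2$.

Lemma 6 applies with $m=2$. Indeed, $\Delta\le\Lambda\beta_2^3$, and an edge from $L_0$ to $L_2$ costs $1/2$, whereas every edge from $L_0$ to $L_1$ costs at least $1$. The non-forward edges receive costs between $\Delta$ and $\Lambda$.

Take the edges from $s$ to $Y$, an optimal matching solution in each copy, and all zero-cost edges. This is feasible, so
$$\mathsf{opt}\le k\Lambda+P\,\mathsf{opt}_0\le(1+\varepsilon)P\,\mathsf{opt}_0. \tag{2}$$

Conversely, let $H$ be feasible. Let $c_j$ be the cost of its edges that enter $X^j$ or a terminal with second index $j$. Choose $j$ with $c_j\le c(H)/P$. We find a matching solution of cost at most $c_j$. If $c_j\ge\Delta$, take all of $F$.

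Suppose $c_j<\Delta$. Then every edge of $H$ entering $X^j$ is a copy of an edge of $F$; let $F'$ be the set of these originals. For each $i$, at least one of the $2\Delta$ terminals of type $(i,j)$, say $t$, is entered only by zero-cost edges. Each of the $k$ internally disjoint paths to $t$ therefore ends with $y\,x\,t$, where $y\in Y$ and $x\in X_i^j$ are internal nodes. The edges $yx$ form a perfect matching between $Y$ and $X_i^j$. So $F'$ is feasible, and $w(F')\le c_j$.

By (2), an $\alpha$-approximate $H$ gives a matching solution of cost at most $(1+\varepsilon)\alpha\,\mathsf{opt}_0$. With Lemma 10, and after rescaling $\varepsilon$, this proves (iii).

## 4 Proof of Theorem 2

### 4.1 Constant ratio

Let $\beta<\beta_2$. At each terminal, pair $k$ entering edges of $J$ with $k$ leaving edges. By Lemma 5, each pair costs at least $(1-2\beta^2)M$. Every edge is used at most twice, so
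$$\mathsf{opt}\ge\tfrac12k|T|(1-2\beta^2)M. \tag{3}$$
Lemma 7 gives a solution with at most $2k|T|$ edges, and (i) follows.

### 4.2 The logarithmic range

**The algorithm.** Let $\beta<\beta_3$ and $m=3$. Let $N$ be the number of expensive edges in $J$, so $NM\le\mathsf{opt}/\gamma$. Every cycle has an expensive edge, as it supports a walk with three edges. In particular, $N\ge1$.

If $k>2n/3$, each terminal lies on more than $n/3$ two-edge cycles of $J$. Hence $N\ge|T|n/6$, and the solution of Lemma 7 has at most $12N$ edges.

Now let $k\le2n/3$. Call a terminal *outer* if, in $J$, all its entering edges or all its leaving edges are expensive. There are at most $2N/k$ outer terminals. Let $W$ contain the ends of the expensive edges of $J$, together with $k$ in-neighbors and $k$ out-neighbors in $J$ of each outer terminal. Then $1\le|W|\le6N$.

The incidence vectors of $J$ and $W$ satisfy the linear program. We check the first constraint for terminals $s,t$; the second is symmetric. If $s$ is outer, the constraint holds by the choice of $W$. Otherwise, a cheap edge enters $s$. So on every $st$-path of $J$ other than the edge $st$, one of the first two edges is expensive, and the second node lies in $W$.

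Thus $\tau\le(1+6/\gamma)\,\mathsf{opt}$, and Lemma 9 gives the ratio.

**Hardness.** We reduce Set Cover to the case $k=1$, using Lemma 6 with $m=2$ and $\Lambda=1$. Let $L_0$ be the sets, let $L_1=T$ be the elements (at least two), and let $L_2=\{z\}$. Edges from a set to its elements, and edges entering $z$, cost $0$. Other forward edges cost $\beta^3$.

A cover with $j$ sets gives a solution of cost $j$: take the free edges and the edges from $z$ to those sets. In any solution $H$, each element is reached from another element. The argument of Section 3.3 then gives a cover of size at most $c(H)/\beta^3$. This proves (ii).

### 4.3 SND-hardness

In the construction of Section 3.4, delete the root, let $T=L_2$, and add a layer $L_3$ of $k$ nodes. All forward edges entering $L_3$ cost $0$. Since $\beta_3^4>1/4$, Lemma 6 applies with $m=3$ and the same $\Lambda$.

Replace the edges from the root by a perfect matching from $L_3$ to $Y$. Each terminal has free edges to all of $L_3$, so the solution is feasible and (2) still holds. The converse argument is unchanged, using the $k$ paths to $t$ from any other terminal. This proves (iii).

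## 5 Proof of Theorem 3

**The algorithm.** As in [6], we run the algorithm of Cheriyan and Thurimella [5]. It computes a cheapest edge set $F$ with all indegrees and outdegrees at least $k-1$. It then adds an inclusion-minimal set $I$ for which $F\cup I$ is $k$-connected. Both steps take polynomial time, and $|I|\le2n-1$ [5]. We have $c(F)\le\mathsf{opt}$, and (3) with $T=V$ gives
$$c(I)\le2nM\le\frac{4\,\mathsf{opt}}{k(1-2\beta^2)} .$$

**Hardness.** Symmetric TSP with distances 1 and 2 is NP-hard to approximate within some constant larger than $1$ [9]. Let $\Gamma$ be the undirected graph of distance-1 pairs of an instance with $N$ nodes. Let $\pi$ be the least number of disjoint paths in $\Gamma$ that cover its nodes. Every tour costs at least $N+\pi-1$, and a cover by $p$ paths gives a tour of cost at most $N+p$.

Apply Lemma 6 with $m=2$, $\Lambda=1$, $L_1=V(\Gamma)$, $|L_0|=|L_2|=k-1$, and all forward costs zero. Edges inside $L_1$ then cost $0.5$. Lower this to $0.4$ for pairs adjacent in $\Gamma$. The affected triangle inequalities follow from $0.5\le0.8\beta_2$ and $\beta_2\le\beta_2(0.4+\beta_2)$, so the costs remain $\beta_2$-metric.

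Take a Hamiltonian cycle on $L_1$ of cost at most $0.4N+0.1\pi$, all forward edges, and a complete digraph on $L_0\cup L_2\cup\{v\}$ for one $v\in L_1$. Delete any set of at most $k-1$ nodes. If this set is $L_0$ or $L_2$, the cycle survives and the other survivors are joined to $v$ in both directions. Otherwise both $L_0$ and $L_2$ have survivors, which connect all survivors in $L_1$. So the graph is $k$-connected, and
$$\mathsf{opt}\le0.4N+0.1\pi+4k^2 .$$

Conversely, let $H$ be $k$-connected. For $k=1$ put $H'=H$. For $k\ge2$, form $H'$ from $H[L_1]$ by adding a node $o$. Add $ov$ whenever $H$ has an edge from $L_2$ to $v\in L_1$, and $vo$ whenever $H$ has an edge from $v\in L_1$ to $L_0$. Since $H-L_0$ and $H-L_2$ are strongly connected, so is $H'$.

Suppose $H'$ has $e\ge N$ edges, of which $f$ are edges of cost $0.5$ inside $L_1$. An ear decomposition covers its nodes by at most $e-|V(H')|+1$ disjoint paths. Delete $o$, if present, and those $f$ edges. This covers $\Gamma$ by $p\le e-N+1+f$ paths, and
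$$c(H)\ge0.4e+0.1f\ge0.4N+0.1(p-1).$$
A $(1+\varepsilon)$-approximation with $\varepsilon\le1$ therefore yields $p\le\pi+5\varepsilon N+O(k^2)$. For fixed $k$ and large $N$, this gives a tour within a factor $1+6\varepsilon$ of optimal. That is NP-hard for a small enough $\varepsilon$ independent of $k$.

## 6 Proof of Theorem 4

### 6.1 Algorithms

Suppose $m\ge2$ and $\beta<\beta_m$, and fix a node $o$. Form $J^+$ from $J$ by adding $uo$ and $ov$ for every expensive edge $uv\in J$, omitting loops. Then $c(J^+)\le(1+2/\gamma)\,\mathsf{opt}$. An $st$-path of $J$ with at least $m$ edges has an expensive edge among its first $m$ edges, and one among its last $m$. In that case $J^+$ has paths from $s$ to $o$ and from $o$ to $t$, each with at most $m$ edges.

Let $\mathcal T^{out}$ be the tree whose nodes are the paths of $G$ that start at $o$ and have at most $m$ edges. The parent of a path is obtained by removing its last edge, and the tree edge has the cost of that edge. The *group* of $v$ consists of the paths ending at $v$.

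This tree has $O(n^m)$ nodes. An arborescence of depth at most $m$ rooted at $o$ lifts to a subtree of the same cost. A rooted subtree projects to a subgraph of no larger cost. Define $\mathcal T^{in}$ symmetrically, for paths ending at $o$.

We use the rounding of Garg, Konjevod and Ravi [10] in its bounded-depth form; see also [14]. *If capacities $z$ on a tree of depth $m$ support a unit flow from the root to each of at most $n$ groups, separately, then one can find in expected polynomial time a rooted subtree meeting all these groups, of cost $O(m\log n)$ times that of $z$.*

**Steiner Tree.** Choose a constant $m\ge2$ with $\beta<\beta_m$, and let $o$ be the root. Every terminal is within $m$ edges of $o$ in $J^+$. Lifting a breadth-first arborescence shows that the flow relaxation on $\mathcal T^{out}$ has value $O(\mathsf{opt})$. Rounding it gives ratio $O(\log n)$.

**Steiner Forest.** Let $m=3$. Minimize the total cost of capacities $x$ on $G$, $z^{in}$ on $\mathcal T^{in}$ and $z^{out}$ on $\mathcal T^{out}$. For each demand $(s,t)$, introduce $\phi_{st}\in[0,1]$ and require the following.

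- $z^{in}$ supports flow $\phi_{st}$ to the group of $s$, and $z^{out}$ supports flow $\phi_{st}$ to the group of $t$.
- $x_{st}+\sum_{w\ne s,t}\min\{x_{sw},x_{wt}\}\ge1-\phi_{st}$.

Using $J$ for $x$, and two breadth-first arborescences of $J^+$ truncated at depth 3, shows that the value is at most $\mathsf{opt}+2c(J^+)=O(\mathsf{opt})$.

Serve the demands with $\phi_{st}\ge1/2$ by rounding $2z^{in}$ and $2z^{out}$. For the others use the rounding of [7]: draw an independent uniform $\theta_w\in[0,1]$ for each node $w$, and buy every edge $e$ incident to $w$ with $\theta_w\le6x_e\ln n$. The expected cost is at most $12\ln n\cdot(c\cdot x)$. Each remaining demand is missed with probability at most $\exp(-\frac12\cdot6\ln n)=n^{-3}$. Repeating as in Lemma 9 gives ratio $O(\log n)$.

### 6.2 Hardness

The logarithmic hardness was proved in Section 3.3. For $\beta=\beta_3$ we use Min-Rep. Its input is a bipartite graph on $\Delta$ nodes, each side partitioned into groups. One must select as few nodes as possible so that any two groups joined by an edge are joined by an edge between selected nodes. Min-Rep has no ratio $2^{\log^{1-\varepsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ [12].

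Following Dodis and Khanna [8], we write it as Steiner Forest in a graph with four layers: left groups, left nodes, right nodes and right groups. Edges between a group and its members cost $1$, the bipartite edges cost $0$, and all are directed forward. The demands are the adjacent pairs of groups. Let $d$ be the distance in this graph, truncated at $\Delta$.

Give each forward pair $xz$ from $L_i$ to $L_j$ the cost $\beta^{j-i}d(x,z)$. For $y\in L_l$ with $i<l<j$,
$$\beta^{j-i}d(x,z)\le\beta\big[\beta^{l-i}d(x,y)+\beta^{j-l}d(y,z)\big].$$
Lemma 6 with $m=3$ and $\Lambda=4\Delta$ completes this to a β-metric instance, whose optimum is at most that of Min-Rep.

Let $H$ be a solution. If $c(H)\ge\beta^3\Delta$, select all $\Delta$ nodes. Otherwise $H$ uses only forward edges with $d<\Delta$, and we replace each by a shortest path in the four-layer graph. In both cases we obtain a Min-Rep solution of size at most $c(H)/\beta^3$, which finishes the proof.
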